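# Multi-player Multi-armed Bandits with Faint Collisions: Centralized Regret by Implicit Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study no-sensing multi-player multi-armed bandits (MP-MAB) in which $M$ identical players share a fixed number $K$ of arms for $T$ slots. Rewards are bounded and independent across players. Their means are unknown smooth functions of the arm loads, and fall at a known minimum rate as players move onto an arm. The total reward need not be concave. One player changes a mean by only $O(1/M)$, so for $M\gg T$ she may be unable to send even one bit. We nevertheless give an algorithm, Implicit Crowd Computation (IC2), with regret
$$\tilde O\Big((MT)^{\frac{K+1}{K+3}}+MT^{\frac{K-3}{K-1}}+M+T\Big).$$
It uses no messages, player indices or shared randomness. For $M\ge T^{2/(K+1)}$ and a suitable range of the model constants, this matches a lower bound for a central planner up to logarithmic factors. IC2 stores the planner's state in population averages of private numbers, and uses congestion to evaluate Boolean circuits on that state without decoding it.

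## I. Introduction

In multi-player multi-armed bandits (MP-MAB), several learners share a set of arms and cannot exchange messages. The usual motivation is cognitive radio. The main question is whether the players can do as well as a planner who controls all of them and sees all their rewards. The standard route to a positive answer is implicit communication: one player collides on purpose, and another decodes a message from her own rewards [2], [3].

Shi and Shen [1] extended this method to collisions that lower the mean reward without erasing it. They treated each arm as a noisy channel and protected the messages with error-correction codes. Their guarantee needs $M\le K$ and a known gap between the means with and without collision. They also raised four further settings: rewards that depend on the number of colliding players, more players than arms, optimal allocations that share arms, and no collision gap.

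All four occur together in a dense network. If many devices share a few channels and rewards lie in $[0,1]$, one more device typically changes a mean by $O(1/M)$. With noisy rewards, a player can then convey only $O(T/M)$ bits in the whole game, whatever code she uses. This is also where a planner has the greatest advantage, because it collects $M$ samples per slot.

Letting the players signal together leaves a second obstacle. Making one bit known to everyone can cost constant regret per player, and a planner that searches a non-concave objective tracks polynomially many bits.

We overcome both obstacles for identical players with independent bounded rewards, whose means are smooth and strictly decreasing under congestion (Assumption 1). The contributions are as follows.

- We develop *implicit computation*. Near an optimal allocation that uses at least two arms substantially, the players can evaluate a logic gate at regret $\tilde O(M^{-1/2})$ each, without decoding its inputs or output (Theorem 1).
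- We use it to run a centralized elimination algorithm inside the population. The players visit the surviving allocations without being told what they are (Theorem 2).
- We prove a matching centralized lower bound for $M\ge T^{2/(K+1)}$ (Theorem 3). With two arms the optimal regret is $\tilde\Theta((MT)^{3/5}+M)$, so regret per player is polylogarithmic once $M\ge T^{3/2}$.

Section II reviews earlier work and Section III gives the model. Section IV develops implicit computation. Section V presents IC2 and Section VI analyzes it. Section VII discusses limitations and Section VIII concludes.

## II. Related Work

**No-sensing MP-MAB:** Forced collisions were used to share statistics in [2] and combined with coding in [1], [3]. Later work removed prior knowledge of the arm means [4] and of the collision mean [5], and reached square-root regret against oblivious adversaries [6]. See [7] for a survey. These results have $M\le K$ and use the visible effect of a single colliding player.

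**More players than arms:** Non-zero collision rewards with $M>K$ are studied in [8]–[10]. In [9], which builds on the dynamics of [11], players estimate the exact load from their rewards. In our model that can take order $M^2$ samples. Bandit learning in congestion games [12] and static mean-field games [13] uses reward models close to ours, but seeks an equilibrium. We know of no earlier result that attains the planner's regret when individual players cannot be heard.

**Other related works:** Several ingredients have earlier sources.

- Representing a bit by a bundle of unreliable signals and restoring it with a cubic map is due to von Neumann [14]. Multiplying means through uncorrelated signals is standard in stochastic computing [15].
- Amplification of weak biases in noisy populations is studied in [16], and the difficulty of hearing one source in [17].
- Our copying routine retransmits residual errors, as in feedback coding [18], and we break ties with private coins, as in [19].
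- Multiscale search and bump lower bounds are standard in continuum-armed bandits [20]. The single-learner rate $T^{(d+2)/(d+4)}$ for smooth functions in dimension $d$ appears in [21], and trees are used to limit movement in [22].

The new steps are to compute with signals far weaker than an individual can decode, and to steer the population with them at a cost that exploration already pays.

## III. MP-MAB Model and Problem Formulation

There are $K\ge2$ arms, and $d=K-1$. In slot $t$, player $m$ pulls arm $\pi_m(t)$. The *load* $x(t)$ lists the fraction of players on each arm and lies in the probability simplex $\mathcal X\subset\mathbb R^K$.

Given the past and the current pulls, the rewards $r_m(t)\in[0,1]$ are independent across players, with means $f_{\pi_m(t)}(x(t))$. A player observes only her own pulls and rewards. The players know $K,M,T$, share a clock and the arm labels, and have private randomness.

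**Assumption 1.** For known constants $L,\delta>0$, each unknown function $f_k:\mathcal X\to[0,1]$ is $L$-Lipschitz, has an $L$-Lipschitz gradient, and satisfies
$$\langle\nabla f_k(x),\,e_k-e_{k'}\rangle\le-\delta\qquad\text{for all }x\in\mathcal X,\ k'\ne k .$$

Here $e_k$ is a unit vector, norms are Euclidean, and gradients are taken within the plane of $\mathcal X$. One player who moves onto an arm thus lowers its mean by between $\delta/M$ and $2L/M$.

If $f_k$ depends only on $x_k$, this is a smooth version of the refined model in [1, Sec. VII-D]. That is always the case for $K=2$. For larger $K$ we also allow interference between arms.

The average reward at load $x$ is $w(x)=\sum_kx_kf_k(x)$, and the regret is
$$R(T)=M\Big(T\max_{x\in\mathcal X,\ Mx\in\mathbb Z^K}w(x)-\mathbb E\sum_{t=1}^Tw(x(t))\Big).$$

Let $x^*$ maximize $w$ over $\mathcal X$, and put $w^*=w(x^*)$ and $G=w^*-w\ge0$. The *cost* of a slot is the expectation of $G(x(t))$ given the past of all players. Hence $R(T)/M$ is at most the expected total cost.

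Constants in $O(\cdot)$ depend only on $K,L,\delta$. One such constant, $\Lambda\ge1$, bounds the Lipschitz constants of $w$ and $\nabla w$. Set
$$\ell=\lceil C_0+10\ln(MT)\rceil,\qquad \sigma=\frac{\ell^2}{\sqrt M},\qquad b_*=\frac1{\ell\sqrt\sigma}=\frac{M^{1/4}}{\ell^2}.$$
The constant $C_0$ is chosen last and is sufficiently large. The notation $\tilde O$ also hides powers of $\ell$, whose exponents may depend on $K$. If $M<\ell^{40}$, every algorithm has regret $\tilde O(T)$, so our constructions assume $M\ge\ell^{40}$.

**Lemma 1.** (a) If $x\pm v\in\mathcal X$, then $G(x+v)+G(x-v)\le2G(x)+\Lambda\|v\|^2$.

Suppose next that in one slot the players draw arms independently from distributions with average $\bar p$. Then:

(b) The cost is at most $G(\bar p)+\Lambda/M$.

(c) $\mathbb E[r_m\mid\pi_m=k]=f_k(\bar p)+O(1/M)$.

(d) For fixed weights $|c_{m,k}|\le1$, the average $M^{-1}\sum_mc_{m,\pi_m}r_m$ is $O(M^{-1/2})$-subgaussian about its mean.

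*Proof.* Parts (a)–(c) follow from Taylor's formula. In (a) the linear terms cancel. In (b) the load has mean $\bar p$ and mean squared deviation at most $1/M$. In (c), conditioning shifts the mean load by $O(1/M)$, and the mean squared deviation remains $O(1/M)$.

For (d), the expectation of the average given the pulls changes by $O(1/M)$ when one pull changes. Apply the bounded differences inequality to the pulls and Hoeffding's lemma to the rewards. ∎

## IV. Implicit Computation for MP-MAB with Faint Collisions

### A. Limits of Implicit Communication

The following proposition, proved in Appendix A, states the two obstacles.

**Proposition 1.** Fix an instance with Bernoulli rewards and means in $[1/4,3/4]$. Let $U$ be a message independent of the players' private randomness. For every protocol:

(a) If only one player is given $U$, its mutual information with the joint history of all other players is at most $11L^2T/M$.

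(b) If $G(x)\ge\gamma\|x-x^*\|^2$ for all $x$ and player $m$ is not given $U$, its mutual information with her history is at most $6L^2\gamma^{-1}\sum_t\mathbb E\,G(x(t))$.

Part (a) forces the players to signal together. Part (b) suggests that they should decode as little as possible.

### B. Registers and Their Transmission

A *register* is a vector $z=(z_1,\dots,z_M)$ whose entry $z_m$ is held privately by player $m$. Its *value* is the average $\bar z$, and its *size* is $\max_m|z_m|$. Entrywise sums and products take no slots. A quantity is *public* if every player knows it. All size bounds passed to the routines below are public.

Registers are transmitted over a *link*. This is a public tuple $(x^0,k,k',\alpha)$ with $x^0\in\mathcal X$, $k\ne k'$, and
$$x^0_k\ge1/K,\qquad x^0_{k'}\ge\alpha,\qquad 0<\alpha\le1/(2K).$$
Its *idle cost* is $g=(G(x^0)+1/M)/\alpha^2$.

> **Algorithm 1: Echo$(z,B,n)$**, for player $m$ and a register of size at most $B$
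>
> 1. Set $p_m^\pm=x^0\pm\alpha(z_m/B)(e_{k'}-e_k)$.
> 2. Play $n$ pairs of slots. Draw the arm afresh from $p_m^+$ in the first slot of each pair and from $p_m^-$ in the second.
> 3. In each slot record $r_m\mathbf 1\{\pi_m=k\}/p^\pm_{m,k}$.
> 4. Return $B/(4L\alpha)$ times the average difference between the first and second records.

Echo gives each player a noisy estimate of $\bar z$, multiplied by an unknown positive gain. We remove the gain by transmitting the residual.

> **Algorithm 2: Copy$(z,B,\tau)$**
>
> 1. Set $y=0$ and $n=\lceil\ell^4\tau/\alpha^2\rceil$.
> 2. Repeat $J=\lceil2L\ell/\delta\rceil$ times: $y\leftarrow y+\text{Echo}(z-y,4B,n)$.
> 3. Return $y$.

Each probabilistic estimate used below fails with conditional probability at most $2e^{-\ell}$. The *typical event* is that none fails. Lemmas 2, 3 and 5–7 and Theorem 1 are asserted on this event, and their cost bounds hold up to the first failure. The proofs for this section are in Appendices B and C.

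**Lemma 2.** Let $z$ have size at most $B$, and let $1\le\tau\le\alpha^2M$. Let $c$ be a register of size at most $1$, fixed before the call. Then $y=\text{Copy}(z,B,\tau)$ satisfies
$$\max_m|y_m-\bar z|\le\frac{B}{16\sqrt\tau},\qquad|\bar y-\bar z|\le\frac{\sigma B}{\sqrt\tau},\qquad|\overline{cy}-\bar c\,\bar z|\le\frac{\sigma B}{\sqrt\tau}.$$
The cost is $\tilde O(\tau(g+\bar z^2/B^2))$.

The first two bounds allow a register to be made smaller without losing its value.

**Lemma 3.** Let $z$ have size at most $B\le M$, and let $1\le\tau\le\alpha^2M$. Suppose that public numbers $v$ and $b\ge1$ satisfy $|\bar z|+2\sigma B/\sqrt\tau\le v\le b/2$. A routine Condense returns a register of size at most $b$ whose value is within $2\sigma B/\sqrt\tau$ of $\bar z$. The cost is $\tilde O(\tau(g+v^2/B^2)+v^2/b^2)$.

### C. Reliable Computation without Decoding

The third bound in Lemma 2 allows values to be multiplied. For registers of size $b$, a multiplication has error $O(\sigma b^2)$ and cost $\tilde O(g+b^{-2})$. Reliable computation is therefore possible up to size $b_*$, where a gate is very cheap.

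A *hidden bit* $\beta\in\{0,1\}$ is a register of size at most $b_*$ whose value is within $1/20$ of $\beta$. Public bits are special cases.

**Theorem 1.** Over a link with $\alpha^2M\ge\ell^6$, the players can perform the following operations.

(a) *Logic.* Apply a public Boolean circuit with $S$ two-input gates to hidden bits and obtain hidden bits, at cost $\tilde O(S(g+M^{-1/2}))$.

(b) *Input.* Let $V$ be a constant positive integer. From a register of size at most $b_*$ and value $u\in[-V,V]$, obtain hidden bits encoding an integer within $2$ of $u$, at cost $\tilde O(g+M^{-1/2})$.

(c) *Output.* For $10\le b\le b_*$, turn a hidden bit $\beta$ into a register of size at most $b$ and value within $225\sigma b^2$ of $\beta$, at cost $\tilde O(g+b^{-2})$.

(d) *Decoding.* Make a hidden bit public, at cost $\tilde O(g+1)$.

## V. IC2 Algorithm Design

IC2 runs in epochs $p=1,2,\dots$ with resolution $h=2^{-p}$, for as long as $h\ge\ell^6/\sqrt M$. Each epoch has a positioning, an exploration, an elimination and an exploitation phase.

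All players run the same program, and its schedule depends only on public quantities. Outside the typical event an instruction may be impossible to follow, in which case the player pulls arm 1. The program uses the constants
$$C_1=2\Lambda K^2,\quad C_2=\Lambda+3,\quad C_3=2C_1+C_2,\quad A=68C_3,\quad V=\lceil3A+\Lambda\rceil+1.$$

### A. Initialization and State

Define the nested sets
$$\mathcal S_p=\{0,h,2h,\dots,1-h\}\cup\{h/2,h/4,\dots,h^2\}.$$
The extra points near zero are needed because an optimal load may leave an arm empty.

A *candidate* of epoch $p$ is a load $x$ with a designated *main arm* $k$, such that $x_k\ge1/K$ and all other coordinates lie in $\mathcal S_p$. To *round* a load, round its other coordinates down to $\mathcal S_p$ and give the remainder to the main arm. The *children* of a candidate are the candidates of epoch $p+1$ that round to it. There are at most $3^d$ of them.

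Candidates are grouped into *boxes*. A box fixes the main arm $k$ and a scale $a_i\in\{0,2^{-1},\dots,2^{-2p}\}$ for each $i\ne k$. Its candidates have the form
$$x_i=a_i(1+\xi_i)\quad(i\ne k),\qquad x_k=1-\sum_{i\ne k}x_i,\tag{1}$$
where $\xi\in[0,1)^d$, and $\xi_i=0$ if $a_i=0$. There are $\tilde O(1)$ boxes.

Each candidate is either *active* or eliminated. A box is *live* if it contains an active candidate. At the start of an epoch the players hold:

- a public list of the live boxes, with one active candidate from each;
- a public estimate $\theta$ of $w^*$;
- for each candidate in a live box, a hidden bit recording whether it is active.

Initially all candidates are active and $\theta=0$.

Let $a$ be the maximum of $h$ and all scales of live boxes, and put $q=\log_2(a/h)$. In a live box, the coordinates $\xi_i$ of every candidate are multiples of $2^{-q}$.

The link for the epoch is chosen as follows. If $a>h$, take a live box with $a_{k'}=a$, its main arm $k$, its public active candidate $x^0$, and $\alpha=a/K$. If $a=h$, take the uniform load, arms 1 and 2, and $\alpha=1/(2K)$.

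### B. Positioning Phase

The players must visit every active candidate while staying close to active candidates throughout their sampling. To arrange this, they write each destination as a sum of hidden displacements, most of which are short.

For each live box, form the tree of dyadic subcubes of $[0,1)^d$ to depth $q$, and identify each leaf with its lower corner. A leaf is active if it represents an active candidate. If a cube $I$ contains an active leaf, let $\rho(I)$ be its first one in tree order.

For a cube $I$ at depth $j\ge1$, define
$$D(I)=\begin{cases}\rho(I)-\rho(\text{parent of }I)&\text{if }I\text{ contains an active leaf,}\\0&\text{otherwise.}\end{cases}$$
Along any path from the root, every partial sum $\rho(\text{root})+\sum_jD(I_j)$ is an active leaf. If the path ends at an active leaf, the full sum equals that leaf.

Two points of the parent cube share their first $j-1$ binary digits. Each coordinate of $D(I)$ therefore has the form
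$$\sum_{i=j}^q2^{-i}(\beta_i^+-\beta_i^-),\qquad\beta_i^\pm\in\{0,1\}.\tag{2}$$
A bottom-up circuit with $\tilde O(2^{qd})$ gates computes all these bits from the activity bits. The players evaluate it and decode $\rho(\text{root})$. Then they set
$$b_j=\ell^{-2}\min\Big\{2^j,\ \sqrt{2^jh/\sigma}\Big\}\le b_*.\tag{3}$$
At depths with $b_j<10$ they decode the bits in (2). At the other depths they apply Theorem 1(c) with $b=b_j$.

For each leaf, player $m$ adds $\rho(\text{root})$ and her own entries of the sums (2) along its path. Substituting the result for $\xi$ in (1) gives her a vector $X_m$. Lemma 5 shows that $X_m$ is a probability distribution.

### C. Exploration Phase

Let $\tau=\lceil\ell^4\sigma^2/h^4\rceil$. For each leaf of each live box in turn, player $m$ draws her arm from $X_m$ for $\tau$ slots. From her sample mean $\hat r_m$ she forms
$$z_m=(\hat r_m-\theta)/h^2.$$

The players condense $z$ to size $b_*$. They use $v=V$, the size bound $B=\ell(a+\tau^{-1/2})/h^2$, and $\tau'=1+a^2\tau$ in place of the parameter $\tau$ of Lemma 3. Theorem 1(b) then produces a hidden integer $N$. The estimate for this leaf is $\hat w=\theta+h^2N$.

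### D. Elimination and Exploitation Phases

A circuit with $\tilde O(2^{qd})$ gates finds the largest integer $N_{\max}$ among the active candidates. It keeps the active candidates with $N\ge N_{\max}-2C_3$, and makes exactly their children active in the next epoch. It also finds the new live boxes and one active candidate in each. The players decode these and $N_{\max}$, which takes $\tilde O(1)$ bits. They then replace $\theta$ by $\theta+h^2N_{\max}$.

The epoch ends with $h^{-d}\tau$ slots in which all players draw their arms from the same public active candidate. After the last epoch they do this until time $T$.

## VI. Theoretical Analysis

**Theorem 2 (Decentralized regret).** Under Assumption 1, for fixed $K,L,\delta$ and all $M,T$, the regret of IC2 is
$$R(T)=\tilde O\Big((MT)^{\frac{K+1}{K+3}}+MT^{\frac{K-3}{K-1}}+M+T\Big).$$

The benchmark is a centralized algorithm, which chooses all pulls and sees all rewards. The following bound is proved in Appendix D.

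**Theorem 3 (Centralized lower bound).** Let $L\ge5K$ and $\delta\le1/(64K^2)$. There are $c,M_0>0$, depending only on $K$, such that the following holds whenever $M\ge\max\{M_0,T^{2/(K+1)}\}$. Every centralized algorithm has a Bernoulli instance satisfying Assumption 1 on which
$$R(T)\ge c\Big((MT)^{\frac{K+1}{K+3}}+MT^{\frac{K-3}{K-1}}+M\Big).$$

**Corollary 1.** Under the conditions of Theorem 3, the centralized and decentralized minimax regrets agree up to a power of $\log(MT)$.

Indeed, $M\ge T^{2/(K+1)}$ is equivalent to $T\le(MT)^{(K+1)/(K+3)}$. This range includes all $M\gg T$. The hard instances have means in $[1/2,3/4]$, so Proposition 1(a) applies to them. The centralized rate is thus attained even when the information that any one player can transmit tends to zero.

The rest of this section proves Theorem 2.

### A. Correctness of Elimination

Choose a largest coordinate of $x^*$ as its main arm, and let $x_p^*$ be its rounding in epoch $p$. Since the sets $\mathcal S_p$ are nested, $x^*_{p+1}$ is a child of $x^*_p$.

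**Lemma 4.** We have $G(x_p^*)\le C_1h^2$. If $y$ is a child of a candidate $x$ of epoch $p$, then $G(y)\le2G(x)+C_1h^2$.

*Proof.* The vector $x_p^*-x^*$ has norm at most $Kh$ and is supported on the positive coordinates of $x^*$. The derivative of $G$ at $x^*$ in this direction therefore vanishes. Taylor's formula gives the first claim.

For the second, consider a coordinate $i$ other than the main one. If $x_i>0$, then $0\le y_i-x_i\le\min\{h,x_i\}$. If $x_i=0$, then $y_i<h^2$.

First change the positive coordinates, compensating on the main arm. This displacement $v$ satisfies $x\pm v\in\mathcal X$, so Lemma 1(a) gives $G(x+v)\le2G(x)+\Lambda K^2h^2$. Changing the zero coordinates then adds at most $\Lambda Kh^2$. ∎

We prove by induction that at the start of each epoch
$$x_p^*\text{ is active},\qquad G(x)\le Ah^2\text{ for all active }x,\qquad|\theta-w^*|\le Ah^2.\tag{4}$$
This holds for $p=1$ because $A\ge4$. Under (4), either choice of link satisfies
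$$\alpha\ge a/K,\qquad g=O(h^2/a^2)=O(4^{-q}).\tag{5}$$
Since $a\ge h\ge\ell^6/\sqrt M$, Theorem 1 applies throughout the epoch.

**Lemma 5.** Assume (4). Fix a leaf, and let $x$ be the active candidate given by the exact sum along its path. Then every $X_m$ lies in $\mathcal X$, and $\|X_m-\bar X\|=O(a)$. Moreover,
$$G(\bar X)\le2G(x)+\Lambda h^2,\qquad G(x)\le2G(\bar X)+\Lambda h^2.\tag{6}$$

*Proof.* The sequence $b_j$ increases, so the decoded depths form an initial segment. Their partial sum is a public active candidate $\xi^0$.

At any other depth, Theorem 1(c) and (3) show that the register (2) has size at most $4\cdot2^{-j}b_j\le4/\ell^2$. The error in its value is at most $900\cdot2^{-j}\sigma b_j^2\le900h/\ell^4$.

There are at most $\ell$ depths, so each player's sum is within $4/\ell$ of $\xi^0$ in every coordinate. By (1), her main coordinate is at least $1/K-4d/\ell>0$, and her other coordinates are nonnegative. All scales are at most $a$, so $\|X_m-\bar X\|=O(a)$.

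The value of the sum has error at most $h/\ell$ in each coordinate. Thus $v=\bar X-x$ satisfies $\|v\|\le h$ and $|v_i|\le x_i/2$ for all $i$. Both $x\pm v$ and $\bar X\pm v$ lie in $\mathcal X$, and Lemma 1(a) gives (6). ∎

**Lemma 6.** Assume (4). All calls in the exploration phase satisfy their hypotheses, and $|\hat w-w(\bar X)|\le3h^2$ for every leaf. Furthermore, (4) holds for the next epoch.

*Proof.* By Lemma 1(c) and (d),
$$\Big|\frac1M\sum_m\hat r_m-w(\bar X)\Big|=O\Big(\frac1M+\sqrt{\frac{\ell}{M\tau}}\Big)\le\frac{h^2}2.$$
With (4) and (6), this gives $|\bar z|\le V-1/2$.

Lemmas 1(c) and 5 give $\mathbb E\hat r_m=w(\bar X)+O(a)$. Hoeffding's inequality gives $|\hat r_m-\mathbb E\hat r_m|\le\sqrt{\ell/\tau}$. Hence $z$ has size at most $B$, and $B\le2\ell/h^2\le M$.

We have $\tau\le1+M\ell^{-16}$ and $a^2M\ge\ell^{12}$, so $\tau'\le\alpha^2M$. Also $\sqrt{2\tau'}\ge1+a\sqrt\tau$, so the error of Condense is at most
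$$\frac{2\sigma B}{\sqrt{\tau'}}\le\frac{3\sigma\ell}{h^2\sqrt\tau}\le\frac3\ell\le\frac12.$$
Lemma 3 and Theorem 1(b) therefore apply. Sampling, condensing and conversion to an integer contribute errors of at most $h^2/2$, $h^2/2$ and $2h^2$.

By (6), every active candidate satisfies
$$\tfrac12G(x)-C_2h^2\le w^*-\hat w(x)\le2G(x)+C_2h^2.$$
By Lemma 4, the new estimate $\theta'$ then satisfies
$$w^*-C_3h^2\le\hat w(x_p^*)\le\theta'\le w^*+C_3h^2.$$
So $x_p^*$ is kept. Every kept candidate has $\hat w(x)\ge w^*-3C_3h^2$, and hence $G(x)\le8C_3h^2$. By Lemma 4, its children have $G\le17C_3h^2=A(h/2)^2$. ∎

### B. Exploration and Computation Regret

**Lemma 7.** An epoch costs $\tilde O(\Gamma)$, where $\Gamma=1+h^{2-d}+h^{-d-2}/M$.

*Proof.* We use $2^q\le1/h$ and the bounds
$$2^{j(d-2)}\le\Gamma\quad(0\le j\le q),\qquad h^{2-d}\tau=\tilde O(\Gamma),\qquad h^{-d}M^{-1/2}\le\Gamma.\tag{7}$$
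The last follows from $2M^{-1/2}\le h^2+1/(Mh^2)$. It says that the signalling cost of a gate is never more than the budget for testing one candidate.

*Logic and input.* There are $\tilde O(2^{qd})$ gates and conversions. By (5) and (7), they cost $\tilde O(2^{qd}(4^{-q}+M^{-1/2}))=\tilde O(\Gamma)$.

*Positioning.* A bit at depth $j$ costs $\tilde O(g+b_j^{-2})$. This also covers the decoded bits, for which $b_j<10$. By (3) and (7), the total is
$$\tilde O\Big(\sum_{j=1}^q2^{jd}\Big(4^{-q}+4^{-j}+\frac{\sigma}{2^jh}\Big)\Big)=\tilde O(\Gamma+\sigma h^{-d})=\tilde O(\Gamma).$$

*Sampling and exploitation.* These take $\tilde O(h^{-d}\tau)$ slots. Each costs $O(h^2)$ by Lemma 1(b), (4) and (6).

*Condensing.* Since $B^{-2}\le h^2/a^2$, each leaf costs
$$\tilde O\big(\tau'h^2/a^2+b_*^{-2}\big)=\tilde O\big(4^{-q}+\tau h^2+M^{-1/2}\big).$$
By (7), the sum over the $\tilde O(2^{qd})$ leaves is $\tilde O(\Gamma)$.

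*Decoding.* The remaining $\tilde O(1)$ public bits cost $\tilde O(1)$, because $g=O(1)$. ∎

### C. Putting Everything Together

At most $O(MT)$ probabilistic estimates are invoked by operations that start before time $T$. The probability that one fails is $O(MTe^{-\ell})=O(1/T)$. Since $G\le1$, failures add $O(1)$ to the expected cost.

If an epoch $p\ge2$ starts, the preceding exploitation phase was completed. This implies
$$(2h)^{-d}\le T,\qquad(2h)^{-d-4}\le MT.$$
Thus $\Gamma=O\big(1+T^{1-2/d}+(MT)^{(d+2)/(d+4)}/M\big)$ in each of the at most $\ell$ epochs.

After the last epoch, (4) and Lemma 1(b) bound the cost of each slot by $\tilde O(1/M)$. Adding these costs, multiplying by $M$ and substituting $d=K-1$ proves Theorem 2. ∎

## VII. Limitations and Open Extensions

**Few players.** For $M<T^{2/(K+1)}$, the term $T$ dominates Theorem 2. It comes from the load fluctuations of independent random play. We do not claim optimality in this range.

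**No interference between arms.** Theorem 2 covers the case where each $f_k$ depends only on $x_k$, and Theorem 3 covers it for $K=2$. For $K\ge3$ the hard instances use interference between arms. The optimal rate for the smaller class is not determined here.

**Correlated rewards.** Independence across players is essential to our argument. If all players on an arm receive the same draw, even a planner has at most $K$ samples per slot.

**Practical use.** The logarithmic factors are large and have not been optimized. The results concern attainable rates.

## VIII. Conclusion

For many identical players with independent rewards and smooth, strictly decreasing congestion, the centralized minimax regret is attainable up to logarithmic factors. This remains true when no individual can transmit a bit. The players pool their samples, eliminate allocations and move between the survivors through population averages, and decoding is confined to what the regret budget allows.

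## Appendix A: Proof of Proposition 1

For a history $H$ and any reference law $Q$, we have $I(U;H)\le\mathbb E\,\mathrm{KL}(P_{H|U}\|Q)$. For Bernoulli means in $[1/4,3/4]$, we have $\mathrm{kl}(u,v)\le\frac{16}3(u-v)^2$.

For (a), let $Q$ be the law of the other players' history when the sender always pulls arm 1. Her actual pull changes each of their means by at most $\sqrt2L/M$. By independence of the rewards and convexity of KL, each slot adds at most $32L^2/(3M)$ in the chain rule.

For (b), let $Q$ be the law of player $m$'s history when her rewards have means $f_k(x^*)$. In the same way, slot $t$ adds at most $\frac{16}3L^2\,\mathbb E\|x(t)-x^*\|^2$. The growth condition finishes the proof. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $y^i$ be the register after $i$ iterations, and put $u_i=\bar z-\bar y^i$. Suppose inductively that $z-y^i$ has size at most $4B$. Let $o$ be the output of the next Echo.

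The distributions $p_m^\pm$ are valid, and $p^\pm_{m,k}\ge1/(2K)$. Their averages are
$$\bar p^\pm=x^0\pm\frac{\alpha u_i}{4B}(e_{k'}-e_k).$$
By Assumption 1 and the mean value theorem,
$$\frac{B}{L\alpha}\big(f_k(\bar p^+)-f_k(\bar p^-)\big)=\lambda_iu_i\quad\text{for some }\lambda_i\in[\lambda,1],\qquad\lambda=\frac\delta{2L}.$$

Lemma 1(c) now gives $\mathbb Eo_m=\lambda_iu_i+O(B/(\alpha M))$ for every $m$. The leading term is the same for all players, whatever their own entries. Since $\tau\le\alpha^2M$, the remainder is $O(B/\sqrt{M\tau})$.

Apply Hoeffding's inequality to each player's $2n$ records, and Lemma 1(d) to their weighted averages. For some $\eta=O(B/\sqrt{M\tau})$ with $\eta\ge B/M$, we obtain
$$|o_m-\lambda_iu_i|=O\Big(\frac{B}{\ell^{3/2}\sqrt\tau}\Big),\qquad|\bar o-\lambda_iu_i|\le\eta,\qquad|\overline{co}-\bar c\,\lambda_iu_i|\le\eta.$$
Thus $|u_{i+1}|\le(1-\lambda)|u_i|+\eta$, and
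$$|u_i|\le(1-\lambda)^i|\bar z|+\eta/\lambda.\tag{8}$$

Put $s_i=\sum_{j<i}\lambda_ju_j$. Summing over at most $J=O(\ell)$ iterations gives
$$|y_m^i-s_i|\le\frac B{32\sqrt\tau},\qquad|\bar y^i-s_i|\le J\eta,\qquad|\overline{cy^i}-\bar c\,s_i|\le J\eta.\tag{9}$$
In particular $|s_i-\bar z|\le|u_i|+J\eta$. Hence $z-y^i$ has size at most $3B+B/32+O(\ell\eta)\le4B$, which closes the induction.

At $i=J$ we have $(1-\lambda)^J|\bar z|\le e^{-\ell}B\le\eta$, so $|s_J-\bar z|=O(\ell\eta)$. Together with (9), this proves the three bounds.

By Lemma 1(a) and (b), a pair of slots costs $O(\alpha^2(g+u_i^2/B^2))$. By (8) and $g\ge1/M$, this is $O(\alpha^2(g+\bar z^2/B^2))$. There are $nJ=\tilde O(\tau/\alpha^2)$ pairs. ∎

**Proof of Lemma 3.** If $B\le b$, do nothing. Otherwise apply Copy with parameter $\tau$. The result has size at most $B_1=v+B/(16\sqrt\tau)$.

While $B_i>b$, apply Copy with size bound $B_i$ and parameter $1$. As long as the value has magnitude at most $v$, the new size is at most
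$$B_{i+1}=v+B_i/16\le9B_i/16.$$
There are therefore $O(\ell)$ steps.

If any such step occurs, then $B_1>2v$, so $B_1\le B/(8\sqrt\tau)$. The accumulated error is at most
$$\sigma\Big(\frac B{\sqrt\tau}+\frac{16}7B_1\Big)\le\frac{2\sigma B}{\sqrt\tau}.$$
This also shows inductively that all values have magnitude at most $v$. The cost follows from Lemma 2. ∎

## Appendix C: Proof of Theorem 1

Fix $10\le b\le b_*$ and put $\varepsilon=25\sigma b^2\le25/\ell^2$. Unless stated otherwise, Copy and Condense use $\tau=1$.

**Arithmetic.** Let $y,z$ have size at most $b$ and values in $[-2,2]$. They may be the same register. Let $z'$ be a copy of $z$, whose size is at most $2+b/16\le b$. By Lemma 2 with $c=y/b$, the entrywise product $yz'$ has value within $\sigma b^2$ of $\bar y\bar z$.

Condense this product from size $b^2$ to size $b$, with $v=5$. This multiplies the two values with error at most $3\sigma b^2$, at cost $\tilde O(g+b^{-2})$.

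Let $\psi(u)=3u^2-2u^3$, which maps $[-\frac14,\frac54]$ into $[0,1]$. For a value $u$ in that interval, two multiplications give $u^2$ and $u^3$ with errors at most $3\sigma b^2$ and $7\sigma b^2$. Form their linear combination and condense it from size $5b$, which adds error at most $\sigma b^2$. The result has size at most $b$ and value within $\varepsilon$ of $\psi(u)$.

The same method computes $1-\bar y\bar z$ within $\varepsilon$ when both values are within $1/20$ of $\{0,1\}$.

**Settling.** To *settle* a register, apply this approximate map $\psi$ for $\ell$ steps. A value in $[-\frac14,\frac54]$ then ends in $[-\varepsilon,1+\varepsilon]$.

We claim that if initially $|u-\frac12|\ge8\varepsilon$, the value ends within $9\varepsilon$ of the nearer bit. By symmetry, take $u<\frac12$.

While $t=\frac12-u\in[8\varepsilon,\frac14]$, we have $\frac12-\psi(u)=\frac32t-2t^3\ge\frac{11}8t$. So each step multiplies $t$ by at least $5/4$.

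Once $|u|\le\frac14$, we have $|\psi(u)|\le\frac78|u|$. So the next value has magnitude at most $\frac78|u|+\varepsilon\le\frac14$.

These two stages reach $|u|\le9\varepsilon$ within $12\ln(1/\varepsilon)+2$ steps. This is at most $\ell$ because $\varepsilon\ge M^{-1/2}$, and the claim follows.

**Part (a).** Work at size $b_*$. Compute $1-\bar y\bar z$ and settle it. This is a NAND gate whose output has error at most $225/\ell^2\le1/20$. Its cost is $\tilde O(g+b_*^{-2})=\tilde O(g+M^{-1/2})$. The inputs are not consumed, so fan-out is free.

**Part (b).** We first build a threshold gate for a register of size at most $b_*$ and value $u\in[0,1]$. Repeat the following round $11\ell$ times.

1. Each player adds an independent fair sign times $\sqrt M/\ell$ to her entry.
2. The players condense from size $2\sqrt M/\ell$ to size $b_*$, with $\tau=\ell^6$ and $v=2$. The error is at most $4/\ell^2$.
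3. The players settle the result at size $b_*$.

Let $\zeta$ be the change of value in step 1. Hoeffding's inequality gives $|\zeta|\le\sqrt{2/\ell}$, so the value stays in $[-\frac14,\frac54]$. A round that starts at distance at least $2/\sqrt\ell$ from $\frac12$ therefore produces the nearer bit. In particular, a hidden bit is preserved by all later rounds.

By the Paley–Zygmund inequality and symmetry, each of the events $\zeta\ge1/(2\ell)$ and $\zeta\le-1/(2\ell)$ has probability at least $3/32$. Whatever the current value, one of them leaves it at distance at least $1/(2\ell)-4/\ell^2\ge8\varepsilon$ from $\frac12$ after step 2. The probability that no round produces a hidden bit is thus at most $(29/32)^{11\ell}\le e^{-\ell}$. The gate costs $\tilde O(g+M^{-1/2})$.

Now let $z$ have value $u\in[-V,V]$. For each integer $i\in[-V,V]$, apply the gate to $\frac12+(z-i)/(4V)$. Its output $\beta_i$ is $1$ if $u\ge i+1$ and $0$ if $u\le i-1$. Hence $-V+\sum_i\beta_i$ is within $2$ of $u$.

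**Part (c).** Condense to size $b$ with $v=2$. This changes the value by at most $2\sigma b_*\le1/20$. Then settle at size $b$. The final error is at most $9\varepsilon=225\sigma b^2$.

**Part (d).** Condense to size $4$ with $v=2$, and copy once more. Every entry is then within $\frac14+\frac1{10}$ of the bit, so every player recovers it by rounding. ∎

## Appendix D: Proof of Theorem 3

Put $s=1/(4K)$, and define
$$\phi(u)=\begin{cases}\frac12+\frac{s^2}{2u},&u\ge s,\\[2pt]\frac12+s-\frac u2,&u<s.\end{cases}$$
On $[0,1]$, the derivative $\phi'$ is $4K$-Lipschitz and lies in $[-\frac12,-\frac1{32K^2}]$. Also $u\phi(u)\le(u+s^2)/2$, with equality for $u\ge s$.

The base instance has Bernoulli rewards with means $f_k(x)=\phi(x_k)$. Every load whose coordinates are all at least $s$ is optimal for it.

For a small constant $c_0=c_0(K)$, let
$$h=c_0\max\{(MT)^{-1/(d+4)},\ T^{-1/d}\}.$$
The condition on $M$ gives $h\ge c_0/\sqrt M\ge1/M$ when $M_0$ is large. We can therefore choose $n=\Omega(h^{-d})$ loads $v$ with $Mv\in\mathbb Z^K$, all coordinates at least $1/(2K)$, and pairwise distances greater than $2h$. For small $c_0$ we have $n\ge4$.

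Instance $v$ adds to every $f_k$ the bump
$$\epsilon\big(1-\|x-v\|^2/h^2\big)_+^2,\qquad\epsilon=\frac{h^2}{512K^2}.$$
The gradient of the bump has norm at most $4\epsilon/h$ and Lipschitz constant at most $8\epsilon/h^2$. So Assumption 1 holds and all means lie in $[\frac12,\frac34]$. In instance $v$, each slot whose load lies outside the ball of radius $h$ around $v$ has regret at least $M\epsilon$.

The balls are disjoint. In the base instance, the expected number of visits to one of them is therefore at most $T/n$. Fix its center $v$. For small $c_0$, the laws of the planner's history in the base instance and in instance $v$ are within total variation $1/4$:

- If $h=c_0T^{-1/d}$, couple the two instances until the first visit. The distance is at most $T/n=O(c_0^d)$.
- Otherwise, the chain rule bounds their KL divergence by $\frac{16}3M\epsilon^2T/n=O(c_0^{d+4})$, and Pinsker's inequality applies.

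In instance $v$, the expected number of visits is thus at most $T/n+T/4\le T/2$. Hence $R(T)\ge MT\epsilon/2$, which gives the first two terms of the theorem.

Applying the same argument to the first slot alone gives regret $\Omega(M)$, and later slots contribute nonnegative regret. Taking the worse of the two instances completes the proof. ∎
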